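\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ux}{\underline{x}}

\title{Resilient Consensus of Second-Order Agent Networks:\\
Delays and Attackers with Bounded Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
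\maketitle

\begin{abstract}
When position measurements are delayed, a malicious vehicle can move so that different neighbors see it at different places. We ask how far apart this can keep the normal vehicles if the attackers' acceleration is at most $U$. The setting is the DP-MSR algorithm of Dibaji and Ishii for sampled double integrators on a line, under their gain condition, with sampling period $T$, at most $f$ attackers, and arbitrary time-varying delays of at most $\tau$ steps. On every $(f+1,f+1)$-robust graph, we show that the limiting disagreement is at most $f^2U\theta^2/(8f+4)$, where $\theta=(\tau+1)T$. For complete graphs with $2f<n\le 3f$ agents, we find the sharp coefficient of $U\theta^2$; it is $f^2/(4n(n-2f))$ when $n-f$ is even. We also give necessary and sufficient graph conditions for exact consensus. For $\tau=1$, a sampling zero leads to a new condition, weaker than the Byzantine one. Under it the disagreement is $O(1/\log k)$ at time $k$, and this order is attained on a graph with four agents.
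\end{abstract}

\section{Introduction}

In resilient consensus, the normal agents of a network must agree although up to $f$ unidentified agents work against them. Mean Subsequence Reduced (MSR) algorithms do this by letting each agent discard the most extreme values it receives \cite{dolev,kieckhafer}. The connectivity they need depends on whether an attacker can show different values to different neighbors. If it cannot, the attacker is called malicious, and the exact condition for synchronous networks is $(f+1,f+1)$-robustness \cite{leblanc}. If it can, it is called Byzantine, and the exact condition is $(f+1)$-strict robustness \cite{vaidya,leblanc,yuan}. For complete graphs, the two conditions read $n\ge 2f+1$ and $n\ge 3f+1$.

A vehicle observed by on-board sensors has only one position at a time, so the malicious model is natural for it. Dibaji and Ishii developed an MSR algorithm, called DP-MSR, for vehicles modeled as sampled double integrators \cite{dibaji15,dibaji17}. They proved that $(f+1,f+1)$-robustness is the exact condition without delays, and that $(2f+1)$-robustness suffices with bounded delays. They also showed that the former condition does not suffice with delays: an attacker that jumps between two places can be seen at one of them by some agents and at the other by the rest. The best sufficient condition known to us for this type of delayed algorithm is $(f+1)$-strict robustness. It is due to Yuan and Ishii \cite{yuan}, who treat first-order agents and note that their approach extends to second-order ones. This condition treats the attackers as Byzantine, and gives no guarantee of agreement on the graphs between the two classes.

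Our starting point is a detail of the numerical example in \cite{dibaji17}. The attacker there obeys the same dynamics as the other vehicles. To jump between positions $2$ and $9$, it applies the input
\begin{equation}\label{eq:jump}
u[k]=(-1)^k\bigl(14(2k+1)-40T\bigr)/T^2,
\end{equation}
which grows without bound. No vehicle can do this for long. We therefore ask: \emph{How far apart can attackers with bounded acceleration hold the normal agents?}

Let $D(\cG,\tau)$ be the worst limiting disagreement on the graph $\cG$ when there are at most $f$ attackers, their inputs are bounded by $U$, and the delays are at most $\tau$ steps. Put $\theta=(\tau+1)T$. Under the gain condition of \cite{dibaji17}, we obtain three groups of results.

(i) The value $D(\cG,\tau)$ is that of a motion planning problem for the attackers alone. It does not depend on the weights or on the damping gain, and no safe memoryless rule does better than DP-MSR.

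(ii) The synchronous condition of $(f+1,f+1)$-robustness is exactly the condition for $D(\cG,\tau)$ to be finite. It implies $D(\cG,\tau)\le f^2U\theta^2/(8f+4)$, whatever the network size and the initial states. For the complete graph $\cK_n$ with $2f<n\le 3f$,
\[
D(\cK_n,\tau)\le\frac{f^2-e}{4\bigl(n(n-2f)+e\bigr)}\,U\theta^2,
\qquad e=(n-f)\bmod 2,
\]
with equality whenever $\tau+1$ is a multiple of $2(n(n-2f)+e)$. This quantifies the benefit of each agent added between the thresholds $2f+1$ and $3f+1$. In the optimal attack, the attackers overshoot both groups of normal agents and take turns crossing between them.

(iii) For each $\tau$, we characterize the graphs with $D(\cG,\tau)=0$. For $\tau\ge2$, these are the $(f+1)$-strictly robust graphs. For $\tau=1$ the class is larger and contains $\cK_{3f}$. Convergence on this class need not be exponential: its worst-case order is $1/\log k$.

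Several ideas are borrowed. Lemma~\ref{lem:convex} is essentially from \cite{dibaji15,dibaji17}, and Lemma~\ref{lem:stall} adapts the shrinking-set argument of \cite{leblanc,dibaji17}. Proposition~\ref{prop:optimal} uses the indistinguishability argument of \cite{vaidya}. Models in which only some of the faulty nodes send conflicting values appear in \cite{kieckhafer,khan}. There the number of such nodes is an assumption, whereas here its time average is limited by the dynamics. The sampling zero behind (iii) is classical \cite{astrom}.

Section~\ref{sec:setup} sets up the problem. Sections~\ref{sec:reduction}, \ref{sec:bounds} and \ref{sec:exact} prove (i), (ii) and (iii). Section~\ref{sec:example} evaluates the results on examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{Graph Theory Notions}

Fix an integer $f\ge1$. Let $\cG=(\cV,\mathcal E)$ be a digraph without loops on $n\ge2$ nodes, and let $\cN_i=\{j:(j,i)\in\mathcal E\}$ be the set of neighbors of node $i$. For $\cS\subseteq\cV$, write $\cX^r_{\cS}$ for the set of nodes of $\cS$ with at least $r$ neighbors outside $\cS$.

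\begin{definition}[\cite{leblanc,yuan}]
The graph is \emph{$(r,q)$-robust} if all nonempty disjoint sets $\cS_1,\cS_2$ satisfy $\cX^r_{\cS_1}=\cS_1$, or $\cX^r_{\cS_2}=\cS_2$, or $|\cX^r_{\cS_1}|+|\cX^r_{\cS_2}|\ge q$. It is \emph{$r$-robust} if it is $(r,1)$-robust. It is \emph{$(f+1)$-strictly robust} if deleting any set of at most $f$ nodes leaves an $(f+1)$-robust graph.
\end{definition}

We need a scale between these conditions.

\begin{definition}
A set $\cA$ \emph{shields} a set $\cS$ if each node of $\cS$ has at most $f$ neighbors outside $\cS\cup\cA$. A \emph{split} is a triple $(\cM,\cH,\cL)$ of disjoint node sets such that $|\cM|\le f$, the sets $\cH$ and $\cL$ are nonempty, and $\cM$ shields both of them. The \emph{overlap number} $s(\cG)$ is the minimum of $|\cA\cap\cB|$ over all splits and all $\cA,\cB\subseteq\cM$ such that $\cA$ shields $\cH$ and $\cB$ shields $\cL$. If there is no split, then $s(\cG)=\infty$.
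\end{definition}

Thus $s(\cG)$ counts the attackers that must appear to belong to a high group $\cH$ and a low group $\cL$ at once in order to isolate both. A superset of a shielding set is again shielding.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(i)] $s(\cG)=\infty$ if and only if $\cG$ is $(f+1)$-strictly robust.
\item[(ii)] If $\cG$ is $(r,f+1)$-robust with $r>f$, then $s(\cG)\ge2(r-f)-1$.
\item[(iii)] $s(\cG)\ge1$ if and only if $\cG$ is $(f+1,f+1)$-robust.
\item[(iv)] $s(\cK_n)=n-2f$ for $2f<n\le3f$, and $s(\cK_n)=\infty$ for $n>3f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates the definition.

For (ii), suppose that $|\cA\cap\cB|\le2(r-f-1)$. Remove at most $r-f-1$ nodes from each of $\cA,\cB$ to get disjoint sets $\cA',\cB'$. Then $\cS_1=\cH\cup\cA'$ and $\cS_2=\cL\cup\cB'$ satisfy $\cX^r_{\cS_1}\subseteq\cA'$ and $\cX^r_{\cS_2}\subseteq\cB'$, so they violate $(r,f+1)$-robustness.

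One direction of (iii) is the case $r=f+1$ of (ii). Conversely, let $\cS_1,\cS_2$ violate $(f+1,f+1)$-robustness, and put $\cA=\cX^{f+1}_{\cS_1}$ and $\cB=\cX^{f+1}_{\cS_2}$. The split $(\cA\cup\cB,\cS_1\setminus\cA,\cS_2\setminus\cB)$ shows that $s(\cG)=0$.

In $\cK_n$, sets $\cA,\cB\subseteq\cM$ shield $\cH$ and $\cL$, respectively, if and only if
\begin{equation}\label{eq:shieldK}
|\cA|\ge n-f-|\cH|,\qquad |\cB|\ge n-f-|\cL|.
\end{equation}
Hence $|\cA\cap\cB|\ge|\cA|+|\cB|-|\cM|\ge n-2f$, which is impossible for $n>3f$. For $2f<n\le3f$, equality is attained with $|\cM|=|\cH|=|\cB|=f$ and $|\cL|=|\cA|=n-2f$.
\end{proof}

\subsection{Second-Order Protocol with Delays}

We use the model of \cite{dibaji17}, with the formation offsets subtracted from the positions. Each agent, normal or not, is a double integrator on $\mathbb R$ whose input is held constant over sampling intervals of length $T$:
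\begin{equation}\label{eq:dyn}
x_i[k+1]=x_i[k]+Tv_i[k]+\tfrac{T^2}{2}u_i[k],\qquad
v_i[k+1]=v_i[k]+Tu_i[k].
\end{equation}
Each edge $(j,i)$ has a weight $a_{ij}\ge\gamma$, where $0<\gamma<1$ and $\sum_{j\in\cN_i}a_{ij}\le1$. At each time $k\ge0$, a normal agent $i$ runs DP-MSR as follows.
\begin{enumerate}
\item It holds a value $y_{ij}[k]=x_j[k-\tau_{ij}[k]]$ for each $j\in\cN_i$, where $\tau_{ij}[k]\in\{0,\dots,\tau\}$. Reusing a stored position counts as a longer delay.
\item Among the values that are at least $x_i[k]$, it discards the $f$ largest, or all of them if there are fewer. It treats the smallest of the values that are at most $x_i[k]$ in the same way. Let $\mathcal R_i[k]$ be the set of neighbors whose values are kept.
\item It applies $u_i[k]=w_i[k]-\alpha v_i[k]$, where $w_i[k]=\sum_{j\in\mathcal R_i[k]}a_{ij}(y_{ij}[k]-x_i[k])$.
\end{enumerate}
Throughout, we assume the gain condition of \cite{dibaji17},
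\begin{equation}\label{eq:gain}
1+T^2/2\le\alpha T\le2-T^2/2,
\end{equation}
and we write
\[
N=\tau+1,\qquad\theta=NT,\qquad\beta=\gamma T^2/2\in(0,1).
\]
Step 2 has three immediate consequences, however ties are broken.
\begin{enumerate}
\item[(F1)] If at most $f$ values are above $x_i[k]$ and at most $f$ are below it, then $w_i[k]=0$.
\item[(F2)] If $c<x_i[k]$ and at least $f+1$ values are at most $c$, then one of these values is kept. The same holds with the order reversed.
\item[(F3)] If at most $f$ neighbors are malicious, then every kept value lies in the convex hull of $x_i[k]$ and the values of the normal neighbors.
\end{enumerate}

\subsection{Residual Disagreement}

The malicious agents, or attackers, form a set $\cM\ne\cV$ with $|\cM|\le f$. We add one assumption to the model of \cite{dibaji17}: for a constant $U>0$,
\begin{equation}\label{eq:U}
|u_m[k]|\le U\qquad\text{for all }m\in\cM\text{ and all }k.
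\end{equation}
A trajectory obeying \eqref{eq:dyn} and \eqref{eq:U} is called \emph{admissible}. The attackers' speeds are not bounded. The normal agents know neither $U$ nor $\tau$.

An \emph{execution} is given by $\cM$, the attackers' inputs, the delays, the positions at times $-\tau,\dots,0$, and the velocities at time $0$. An agent \emph{starts at rest} if its initial positions are equal and its initial velocity is zero.

\begin{definition}
The \emph{residual disagreement} is
\[
D(\cG,\tau)=\sup\ \limsup_{k\to\infty}\ \max_{i,j\notin\cM}\,|x_i[k]-x_j[k]|,
\]
where the supremum is over all executions. The network \emph{reaches consensus} if, in every execution, the normal positions converge to a common limit and the normal velocities converge to zero.
\end{definition}

Resilient consensus in \cite{dibaji17} also requires the normal positions to stay in an interval determined by the normal agents' initial data. This holds on every graph, by (F3) and Lemma~\ref{lem:convex} below.

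\section{Reduction to the Motion of the Attackers}\label{sec:reduction}

\subsection{Convex Representation}

From \eqref{eq:dyn}, every agent satisfies, for $k\ge1$,
\begin{equation}\label{eq:second}
x_i[k+1]-2x_i[k]+x_i[k-1]=\tfrac{T^2}{2}\bigl(u_i[k]+u_i[k-1]\bigr).
\end{equation}
For $k\ge1$, let $\ox[k]$ and $\ux[k]$ be the largest and the smallest normal position over the times $k-N,\dots,k$. Put $V[k]=\ox[k]-\ux[k]$.

\begin{lemma}\label{lem:convex}
Let $i$ be normal and $k\ge1$. Then $x_i[k+1]$ is a convex combination of $x_i[k]$, $x_i[k-1]$, and the values kept at times $k$ and $k-1$. The coefficients of $x_i[k]$ and of each kept value are at least $\beta$. Moreover, $\ox[k]$ is nonincreasing and $\ux[k]$ is nondecreasing.
\end{lemma}

\begin{proof}
Since $T(v_i[k]+v_i[k-1])/2=x_i[k]-x_i[k-1]$, equation \eqref{eq:second} becomes
\[
x_i[k+1]=(2-\alpha T)x_i[k]+(\alpha T-1)x_i[k-1]+\tfrac{T^2}{2}\bigl(w_i[k]+w_i[k-1]\bigr).
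\]
An agent with neighbors discards at least one of them, so the kept weights sum to at most $1-\gamma$. The claims on the coefficients follow from \eqref{eq:gain}. By (F3), all the combined values lie in $[\ux[k],\ox[k]]$.
\end{proof}

If $v_i[0]=0$, then $x_i[1]$ is likewise a convex combination of $x_i[0]$ and the values kept at time $0$. So normal agents that all start at rest stay in the convex hull of their initial positions.

For an attacker $m$, call $x_m[k-\tau],\dots,x_m[k]$ its \emph{window} at time $k$. Given levels $a<b$, let
\[
\cA_b[k]=\Bigl\{m\in\cM:\max_{0\le l\le\tau}x_m[k-l]\ge b\Bigr\},\qquad
\cB_a[k]=\Bigl\{m\in\cM:\min_{0\le l\le\tau}x_m[k-l]\le a\Bigr\}.
\]
These are the attackers that can appear high, and those that can appear low. The next lemma shows that $V$ contracts unless they shield a split. It does not use \eqref{eq:U}.

\begin{lemma}\label{lem:stall}
Let $J\ge1$ be an integer, $0<\epsilon<1/2$, and $K=n(J+N)$. Suppose that $k_0\ge1$ and
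\begin{equation}\label{eq:stall}
V[k_0+K]>(1-\epsilon\beta^K)V[k_0].
\end{equation}
Put $b=\ox[k_0]-\epsilon V[k_0]$ and $a=\ux[k_0]+\epsilon V[k_0]$. Then there are a split $(\cM,\cH,\cL)$ and a time $k_1\ge k_0+\tau$ such that $\cA_b[k]$ shields $\cH$ and $\cB_a[k]$ shields $\cL$ for $k_1\le k<k_1+J$.
\end{lemma}

\begin{proof}
For $k\ge k_0$, let $\delta_k=\epsilon\beta^{k-k_0}V[k_0]$ and define the disjoint sets
\[
\cH[k]=\{i\notin\cM:x_i[k]>\ox[k_0]-\delta_k\},\qquad
\cL[k]=\{i\notin\cM:x_i[k]<\ux[k_0]+\delta_k\}.
\]
For normal $i$, Lemma~\ref{lem:convex} gives the implication
\begin{equation}\label{eq:drop}
x_i[k]\text{ or a value kept by $i$ at time $k$ is at most }\ox[k_0]-\delta_k
\ \Longrightarrow\ i\notin\cH[k+1].
\end{equation}
Hence $\cH[k+1]\subseteq\cH[k]$, and symmetrically $\cL[k+1]\subseteq\cL[k]$. If either set were empty at time $k_0+K-N$, then $V[k_0+K]\le V[k_0]-\delta_{k_0+K}$, contrary to \eqref{eq:stall}.

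So the pair $(\cH[k],\cL[k])$ takes at most $n-1$ values on $k_0\le k\le k_0+K-N$. This range contains at least $(n-1)(J+N)$ times. The pair therefore has a constant value $(\cH,\cL)$ on $J+N$ consecutive times, which we write as $k_1-\tau,\dots,k_1+J$.

Let $k_1\le k<k_1+J$ and $i\in\cH$. Every neighbor $j\notin\cH\cup\cA_b[k]$ satisfies
\[
y_{ij}[k]\le\ox[k_0]-\delta_k<x_i[k].
\]
For normal $j$, this holds because $j\notin\cH[k-\tau_{ij}[k]]$ and $\delta_k$ is decreasing. For malicious $j$, it holds because $y_{ij}[k]<b$. If there were $f+1$ such neighbors, then (F2) and \eqref{eq:drop} would give $i\notin\cH[k+1]=\cH$. Thus $\cA_b[k]$ shields $\cH$. The argument for $\cL$ is symmetric.
\end{proof}

\subsection{An Exact Expression for the Residual Disagreement}

\begin{definition}
A \emph{holding pattern} of width $b-a>0$ consists of a split $(\cM,\cH,\cL)$ and admissible trajectories $x_m[k]$, for $m\in\cM$ and $k\ge-\tau$, such that $\cA_b[k]$ shields $\cH$ and $\cB_a[k]$ shields $\cL$ for all $k\ge0$.
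\end{definition}

\begin{theorem}\label{thm:reduction}
$D(\cG,\tau)$ is the supremum of the widths of holding patterns, and is zero if there are none. In particular, under \eqref{eq:gain}, it does not depend on $\alpha$ or on the weights, and it is proportional to $UT^2$. In every execution, $\lim_kV[k]\le D(\cG,\tau)$.
\end{theorem}

\begin{proof}
(Lower bound) Take a holding pattern. Start $\cH$ at $b$, $\cL$ at $a$, and the other normal agents in $[a,b]$, all at rest. The normal agents then stay in $[a,b]$. Choose the delays so that agents in $\cH$ see each $m\in\cA_b[k]$ at its latest position that is at least $b$. Likewise, let agents in $\cL$ see each $m\in\cB_a[k]$ at its latest position that is at most $a$. All other delays are zero.

As long as $\cH$ is at rest at $b$, each of its agents sees at most $f$ values below $b$, by shielding. It sees at most $f$ values above $b$, since only attackers can be there. By (F1), it stays at rest. The same holds for $\cL$, so $D(\cG,\tau)\ge b-a$.

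(Upper bound) Take an execution with $b=\lim\ox[k]>a=\lim\ux[k]$. It suffices to construct a holding pattern with these levels.

For each $J$, let $\epsilon=1/(J+2)$. Since $V[k]$ has a positive limit, \eqref{eq:stall} holds for some $k_0\ge J$. Lemma~\ref{lem:stall} yields a split, a starting time $t_J$, and levels $a_J,b_J$, where $a_J\to a$ and $b_J\to b$. By a diagonal argument, pass to a subsequence along which the split is fixed and, for all $m\in\cM$ and $k\ge-\tau$, the position, velocity and input of $m$ at time $t_J+k$ converge in $[-\infty,\infty]$. Let $\xi_m[k]$ be the limiting position.

Fix $k\ge0$. If the whole window of $\xi_m$ at time $k$ is below $b$, then $m\notin\cA_{b_J}[t_J+k]$ for large $J$. So the set $\cA_b[k]$ formed from the $\xi_m$ contains $\cA_{b_J}[t_J+k]$ for large $J$, and it shields $\cH$. Similarly, $\cB_a[k]$ shields $\cL$.

It remains to deal with infinite limits. If the limiting position and velocity of $m$ at $k=-\tau$ are finite, then $\xi_m$ is admissible. If only the position is infinite, then $\xi_m$ is constantly $+\infty$ or constantly $-\infty$. If the velocity is $+\infty$, then all position increments tend to $+\infty$ by \eqref{eq:U}, so $\xi_m[k]>-\infty$ implies $\xi_m[k+1]=+\infty$. The case of velocity $-\infty$ is symmetric.

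Thus, after a common time shift, each $\xi_m$ is admissible, constantly $+\infty$, or constantly $-\infty$. In the last two cases, replace it by the constant $b$ or $a$, respectively. This changes neither $\cA_b[k]$ nor $\cB_a[k]$, and gives a holding pattern.
\end{proof}

In the lower bound, the time stamps $k-\tau_{ij}[k]$ are nondecreasing. The worst case therefore needs only missed measurements, and no reordering.

The theorem also shows that the network reaches consensus if and only if $D(\cG,\tau)=0$. Indeed, if $V[k]\to0$, then the normal positions have a common limit and $w_i[k]\to0$. Since $v_i[k+1]=(1-\alpha T)v_i[k]+Tw_i[k]$ and $|1-\alpha T|<1$, the velocities tend to zero.

Next, consider any \emph{memoryless rule} $u_i[k]=g_i\bigl(x_i[k],v_i[k],(y_{ij}[k])_{j\in\cN_i}\bigr)$. Call it \emph{safe} if, in every execution in which the normal agents start at rest, they stay in the convex hull of their initial positions. DP-MSR with a fixed way of breaking ties is such a rule.

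\begin{proposition}\label{prop:optimal}
On every graph, the residual disagreement of every safe memoryless rule is at least $D(\cG,\tau)$.
\end{proposition}

\begin{proof}
Suppose that at most $f$ entries of $y=(y_j)_{j\in\cN_i}$ are below $x$. Start each neighbor $j$ of $i$ at $y_j$ and all other agents at $x$, all at rest, and declare the agents below $x$ malicious. Safety at time $1$ forces $g_i(x,0,y)\ge0$. Symmetrically, $g_i(x,0,y)\le0$ if at most $f$ entries are above $x$. So an agent at rest stays at rest under the hypothesis of (F1). The lower bound in Theorem~\ref{thm:reduction} used only this property and safety.
\end{proof}

\section{Bounds on the Residual Disagreement}\label{sec:bounds}

In Lemma~\ref{lem:count} and in the proofs of this section, time is measured in units of $T$ and length in units of $UT^2$. An admissible trajectory then consists of the samples of a $C^1$ function $x(t)$ whose acceleration is constant between integer times and satisfies $|\ddot x|\le1$.

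\subsection{How Often an Attacker Can Appear on Both Sides}

A fast crossing from one level to the other keeps both levels in the window for longer. However, it also lengthens the turn before the next crossing. The following lemma quantifies this trade-off.

\begin{lemma}\label{lem:count}
Fix an admissible trajectory of an attacker $m$ and levels with $d=b-a>0$. Let $n_A(K)$, $n_B(K)$ and $n_{AB}(K)$ count the times $0\le k<K$ at which $m$ belongs to $\cA_b[k]$, to $\cB_a[k]$, and to both. The following hold, with $O(1)$ terms that are bounded in $K$.
\begin{enumerate}
\item[(i)] If $\lambda>0$ and $4\lambda(2+\lambda)d\ge N^2$, then $n_{AB}(K)\le\lambda K+O(1)$.
\item[(ii)] If $\mu,\nu\in[0,1]$ and $8(2-\mu^2-\nu^2)d\ge(\mu+\nu)^2N^2$, then $\mu n_A(K)+\nu n_B(K)\le K+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a sample \emph{high} if it is at least $b$ and \emph{low} if it is at most $a$. A \emph{crossing} is a time interval with a high sample at one end, a low sample at the other, and no sample of either kind inside. A window that contains both kinds contains a crossing. If there are finitely many crossings, then $n_{AB}(K)=O(1)$ and both claims follow.

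Otherwise, list the crossings in order as $[k_j,k_j']$, $j\ge1$. Their directions $\sigma_j=\pm1$ alternate. Put
\[
c_j=k_j'-k_j,\qquad h_j=k_{j+1}-k_j',\qquad
v_j^-=\sigma_j\dot x(k_j),\qquad v_j^+=\sigma_j\dot x(k_j').
\]
From $|\ddot x|\le1$ and $\sigma_j(x[k_j+1]-x[k_j])>0$, we get
\begin{equation}\label{eq:turn}
h_j\ge v_j^++v_{j+1}^-,\qquad v_j^-\ge-\tfrac12.
\end{equation}

Let $\mu,\nu\in[0,1]$ with $\rho=2-\mu-\nu>0$. Put $\omega_j=\mu$ if $\sigma_j=1$ and $\omega_j=\nu$ otherwise, where $\sigma_0=-\sigma_1$. Define
\[
E_j=c_j+(1-\omega_{j-1})v_j^-+(1-\omega_j)v_j^+.
\]
Multiply the first inequality of \eqref{eq:turn} by $1-\omega_j$, sum over $j$, and use the second inequality for $v_{J+1}^-$. This gives, for all $J\ge0$,
\begin{equation}\label{eq:budget}
\sum_{j=1}^J(E_j+\omega_jh_j)\le k_{J+1}-k_1+|v_1^-|+\tfrac12=k_{J+1}+O(1).
\end{equation}

We next bound $E_j$ from below. Let $\zeta=(1-\omega_{j-1})/\rho$, so that $1-\zeta=(1-\omega_j)/\rho$. On the first $\zeta c_j$ time units of the crossing, use $\sigma_j\dot x(t)\le v_j^-+(t-k_j)$. On the rest, use $\sigma_j\dot x(t)\le v_j^++(k_j'-t)$. Integration yields
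\[
d\le c_j\bigl(\zeta v_j^-+(1-\zeta)v_j^+\bigr)+\tfrac12c_j^2\bigl(\zeta^2+(1-\zeta)^2\bigr).
\]
Multiply by $\rho/c_j$. Since $2\rho-(1-\mu)^2-(1-\nu)^2=2-\mu^2-\nu^2$, we obtain
\begin{equation}\label{eq:cost}
E_j\ge\frac{\rho d}{c_j}+\frac{(2-\mu^2-\nu^2)c_j}{2\rho}.
\end{equation}
Given $K>k_1$, choose $J\ge0$ with $k_{J+1}<K\le k_{J+2}$.

(i) Take $\mu=\nu=0$. By \eqref{eq:cost} and the arithmetic--geometric mean inequality,
\[
\lambda E_j+c_j\ge\frac{2\lambda d}{c_j}+\Bigl(1+\frac\lambda2\Bigr)c_j
\ge2\sqrt{\lambda(2+\lambda)d}\ge N.
\]
Also $E_j>0$. So crossing $j$ lies in at most $\max\{N-c_j,0\}\le\lambda E_j$ windows. Only the crossings $j\le J+1$ can lie in windows that end before $K$. By \eqref{eq:budget},
\[
n_{AB}(K)\le\lambda\sum_{j=1}^JE_j+N\le\lambda K+O(1).
\]

(ii) The hypothesis excludes $\mu=\nu=1$, so $\rho>0$. By \eqref{eq:cost},
\[
E_j\ge\sqrt{2(2-\mu^2-\nu^2)d}\ge(\mu+\nu)N/2.
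\]
As the $\omega_j$ alternate between $\mu$ and $\nu$, \eqref{eq:budget} gives $\sum_{j\le J}\omega_j(h_j+N)\le k_{J+1}+O(1)$.

Every high or low sample before time $K$ lies in $[-\tau,k_1]$, in $[k_j',k_{j+1}]$ for some $1\le j\le J$, or in $[k_{J+1}',K)$. Each of these intervals contains only one of the two kinds. Their contributions to $\mu n_A(K)+\nu n_B(K)$ are at most $O(1)$, $\omega_j(h_j+N)$, and $K-k_{J+1}$, respectively. The total is at most $K+O(1)$.
\end{proof}

The matching attacks use one family of trajectories. For an integer $p\ge1$, let
\[
\psi_p(t)=t(p-t)/2\quad(0\le t\le p),\qquad\psi_p(t+p)=-\psi_p(t).
\]
This trajectory is admissible and has period $2p$. Suppose that $\mu\in[0,1]$ and that $(1-\mu)p/2$ is an integer. Then $\psi_p\ge(1-\mu^2)p^2/8$ on an interval of length $\mu p$ with integer endpoints. Hence
\begin{equation}\label{eq:visible}
\text{the window of $\psi_p$ reaches }(1-\mu^2)p^2/8\text{ at }\mu p+N\text{ consecutive times.}
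\end{equation}
This repeats with period $2p$, and the same holds for the negative level.

\subsection{General Graphs}

We can now state the first main result.

\begin{theorem}\label{thm:general}
Consider DP-MSR under \eqref{eq:gain}, with at most $f$ attackers satisfying \eqref{eq:U} and delays of at most $\tau$ steps. If $\cG$ is not $(f+1,f+1)$-robust, then $D(\cG,\tau)=\infty$. If $\cG$ is $(f+1)$-strictly robust, then $D(\cG,\tau)=0$. In all other cases, $s=s(\cG)$ lies in $\{1,\dots,f\}$ and
\begin{equation}\label{eq:general}
3\Bigl\lfloor\frac{\tau+1}{6}\Bigr\rfloor^2UT^2\le D(\cG,\tau)\le\frac{f^2}{4s(2f+s)}\,U\theta^2.
\end{equation}
When $s=f$ and $6$ divides $\tau+1$, both bounds equal $U\theta^2/12$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:graph} and Theorem~\ref{thm:reduction}. If $s=0$, placing two disjoint shielding sets at rest at $b$ and $a$ gives holding patterns of every width. If $s=\infty$, there is no holding pattern. Let $1\le s\le f$.

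(Upper bound) In a holding pattern, $|\cA_b[k]\cap\cB_a[k]|\ge s$ for all $k$. The counts $n_{AB}(K)$ of the attackers thus sum to at least $sK$. If the width $d$ exceeded $f^2N^2/(4s(2f+s))$, then $4\lambda(2+\lambda)d\ge N^2$ for some $0<\lambda<s/f$. Lemma~\ref{lem:count}(i) would give $sK\le f\lambda K+O(1)$, which is false for large $K$.

(Lower bound) Suppose that $q=\lfloor N/6\rfloor\ge1$. Take any split, and let all its attackers follow $\psi_{4q}$. By \eqref{eq:visible} with $\mu=1/2$, their windows reach each of the levels $\pm3q^2/2$ at $2q+N\ge8q$ consecutive times, that is, always. This is a holding pattern of width $3q^2$.
\end{proof}

\subsection{Complete Graphs}

For complete graphs, we determine the coefficient for all $n$ and $f$.

\begin{theorem}\label{thm:complete}
Under the assumptions of Theorem~\ref{thm:general}, let $2f<n\le3f$. Put $e=(n-f)\bmod2$ and $Q=n(n-2f)+e$. Then
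\[
D(\cK_n,\tau)\le\frac{f^2-e}{4Q}\,U\theta^2
\]
for all $\tau$. Equality holds if $2Q$ divides $\tau+1$, and the ratio of the two sides tends to $1$ as $\tau\to\infty$.
\end{theorem}

\begin{proof}
Let $R=n-f$, so that $f<R\le2f$ and $Q=R^2-f^2+e$. Define
\[
\mu=\frac{f^2-e+eR}{fR},\qquad\nu=\frac{f^2-e-eR}{fR}.
\]
We have $0\le\nu\le\mu\le1$ and $\nu<1$. For $e=0$, this is clear. For $e=1$, we have $f\ge2$ and $R\le2f-1\le f^2-1$, while $1-\mu=(f-1)(R-f-1)/(fR)\ge0$. Direct calculation gives
\begin{equation}\label{eq:ident}
\mu\frac{R+e}{2}+\nu\frac{R-e}{2}=f,\qquad
2-\mu^2-\nu^2=\frac{2(f^2-e)Q}{f^2R^2},\qquad
\frac{(\mu+\nu)^2}{8(2-\mu^2-\nu^2)}=\frac{f^2-e}{4Q}.
\end{equation}

(Upper bound) Take a holding pattern of width $d$. After a reflection if needed, we have $|\cH|\le|\cL|$. For integers $z$, let $\phi(z)=\mu\lceil z/2\rceil+\nu\lfloor z/2\rfloor$. The increments of $\phi$ lie in $[0,1]$, and $\phi(R)=f$. Using \eqref{eq:shieldK}, $\mu\ge\nu$, and $|\cH|+|\cL|\le n-|\cM|$, we obtain
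\begin{align*}
\mu|\cA_b[k]|+\nu|\cB_a[k]|
&\ge\mu(R-|\cH|)+\nu(R-|\cL|)\ge\phi(2R-|\cH|-|\cL|)\\
&\ge\phi\bigl(R-(f-|\cM|)\bigr)\ge|\cM|.
\end{align*}
Moreover, $\cB_a[k]\ne\emptyset$ because $s(\cK_n)\ge1$.

Suppose that $d>(f^2-e)N^2/(4Q)$. By \eqref{eq:ident}, the hypothesis of Lemma~\ref{lem:count}(ii) holds for $\mu$ and some $\nu'\in(\nu,1)$. Summing its conclusion over the attackers gives
\[
(|\cM|+\nu'-\nu)K\le|\cM|K+O(1),
\]
which is false for large $K$.

(Lower bound) Let $N=2Qq$ for an integer $q\ge1$, and put $p=2fRq$. Then $(1-\mu)p/2$, $(1-\nu)p/2$ and $2p/f$ are integers. Partition the agents so that
\[
|\cM|=f,\qquad|\cH|=(R-e)/2,\qquad|\cL|=(R+e)/2.
\]
Let the attackers follow $\psi_p(t+2pl/f)$ for $l=0,\dots,f-1$. Take the levels $b=(1-\mu^2)p^2/8$ and $a=-(1-\nu^2)p^2/8$. Since $N=pQ/(fR)$,
\[
\mu p+N=\frac{R+e}{2}\cdot\frac{2p}{f},\qquad
\nu p+N=\frac{R-e}{2}\cdot\frac{2p}{f}.
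\]
The attackers' phases are equally spaced by $2p/f$, and $(R+e)/2\le f$. So \eqref{eq:visible} gives $|\cA_b[k]|\ge(R+e)/2$ and $|\cB_a[k]|\ge(R-e)/2$ at all times. By \eqref{eq:shieldK}, this is a holding pattern. By \eqref{eq:ident}, its width is $(2-\mu^2-\nu^2)p^2/8=(f^2-e)N^2/(4Q)$.

The last claim follows because $D(\cK_n,\tau)$ is nondecreasing in $\tau$.
\end{proof}

\subsection{Further Results and Discussions}

The bound of Theorem~\ref{thm:general} can be stated in terms of the usual robustness parameters.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:general}, every $(r,f+1)$-robust graph with $r>f$ satisfies
\[
D(\cG,\tau)\le\frac{f^2}{4(2r-1)(2r-1-2f)}\,U\theta^2.
\]
If $f$ is odd and $2r-1\le3f$, then the coefficient cannot be reduced.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:general} with Lemma~\ref{lem:graph}(ii). For sharpness, apply Theorem~\ref{thm:complete} to $\cK_{2r-1}$. This graph is $(r,f+1)$-robust, since one of any two disjoint sets has at most $r-1$ nodes.
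\end{proof}

For $r=f+1$, the coefficient is $f^2/(8f+4)$. By Theorem~\ref{thm:complete}, the coefficient for $\cK_{2f+1}$ grows like $f/8$. In contrast, attackers that all follow one trajectory cannot hold a width above $U\theta^2/12$, by Lemma~\ref{lem:count}(i). Taking turns thus gains them a factor of order $f$.

\begin{corollary}
Let $\cG$ be $(f+1,f+1)$-robust, and assume \eqref{eq:gain}. If the delays are bounded and the inputs of the at most $f$ attackers tend to zero, then the normal agents converge to a common position and their velocities tend to zero.
\end{corollary}

\begin{proof}
For every $U>0$, some tail of the execution satisfies \eqref{eq:U}. Theorems~\ref{thm:reduction} and \ref{thm:general} give $V[k]\to0$.
\end{proof}

In particular, against inputs of finite energy, bounded delays call for no extra connectivity.

\section{Exact Consensus}\label{sec:exact}

\subsection{A Necessary and Sufficient Condition}

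By \eqref{eq:second}, the transfer function from input to position is $T^2(z+1)/(2(z-1)^2)$. Its zero at $z=-1$ explains the growth in \eqref{eq:jump}. When $\tau=1$, an attacker can keep both levels in its window only by changing sides at every step. With a bounded input, it must occasionally skip a change. What matters is whether the other attackers can cover for it.

\begin{definition}
A \emph{pivot} of a split $(\cM,\cH,\cL)$ is a node $m\in\cM$ such that $\cM\setminus\{m\}$ shields neither $\cH$ nor $\cL$.
\end{definition}

The next lemma supplies the attacks in this section.

\begin{lemma}\label{lem:realize}
Let $x[k]$, $k\ge-\tau$, satisfy $\bigl|\sum_{l=-\tau}^k(-1)^lx[l]\bigr|\le UT^2/8$ for all $k$. Then $x$ is the position sequence of an admissible trajectory. In particular, this holds for every sufficiently small multiple of a sequence of odd period.
\end{lemma}

\begin{proof}
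Put $S[-\tau-1]=0$ and $S[k]=x[k]-S[k-1]$, so that $|S[k]|\le UT^2/8$. Then \eqref{eq:dyn} and \eqref{eq:U} hold with
\[
v[k]=\frac2T\bigl(S[k]-S[k-1]\bigr),\qquad
u[k]=\frac2{T^2}\bigl(S[k+1]-2S[k]+S[k-1]\bigr).
\]
For a sequence of odd period, the alternating sum over two periods vanishes.
\end{proof}

\begin{theorem}\label{thm:exact}
Consider DP-MSR under \eqref{eq:gain}, with at most $f$ attackers satisfying \eqref{eq:U}.
\begin{enumerate}
\item[(i)] For $\tau\ge2$, the network reaches consensus if and only if $\cG$ is $(f+1)$-strictly robust.
\item[(ii)] For $\tau=1$, it reaches consensus if and only if every split of $\cG$ has a pivot. In this case, $V[k]=O(1/\log k)$ in every execution.
\end{enumerate}
\end{theorem}

\begin{proof}
(Necessity) For (i), take a split and let all its attackers repeat the positions $d,0,0$. For small $d>0$, this is a holding pattern with levels $0$ and $d$, by Lemma~\ref{lem:realize}.

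For (ii), take a split without a pivot. Give each $m\in\cM$ a sequence of period $2f+1$ with values in $\{0,d\}$ that alternates, except for one repeated value per period. The repeated value is $0$ if $\cM\setminus\{m\}$ shields $\cH$. Otherwise $\cM\setminus\{m\}$ shields $\cL$, and the repeated value is $d$. Shift the sequences so that no two attackers repeat at the same time.

If no attacker repeats at time $k$, then $\cA_d[k]=\cB_0[k]=\cM$. If $m$ repeats, then $m$ is missing from only one of these sets, and that set is still shielding. For small $d$, we again have a holding pattern.

(Sufficiency) For (i), see Theorem~\ref{thm:general}. For (ii), let $J\ge2$, $\epsilon=1/4$ and $K=n(J+2)$, and suppose that \eqref{eq:stall} holds at $k_0$. Let $m$ be a pivot of the split given by Lemma~\ref{lem:stall}. Then $m\in\cA_b[k]\cap\cB_a[k]$ for $k_1\le k<k_1+J$, where $b-a=V[k_0]/2$.

At these times, the increments $x_m[k]-x_m[k-1]$ alternate in sign and have magnitude at least $V[k_0]/2$. Multiply \eqref{eq:second} for agent $m$ by $(-1)^k$ and sum over $k_1\le k\le k_1+J-2$. The terms on the left have a common sign and magnitude at least $V[k_0]$, while the right side telescopes. Hence $(J-1)V[k_0]\le UT^2$.

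So $V$ contracts by the factor $1-\beta^K/4$ every $K$ steps as long as it exceeds $UT^2/(J-1)$. For all $k\ge1$ and $J\ge2$, this gives
\[
V[k]\le\max\Bigl\{\frac{UT^2}{J-1},\ \bigl(1-\beta^K/4\bigr)^{\lfloor(k-1)/K\rfloor}V[1]\Bigr\}.
\]
For large $k$, take $J=\lfloor\log k/(2n\log(1/\beta))\rfloor$. The first term is $O(1/\log k)$. Since $\beta^K\ge\beta^{2n}k^{-1/2}$ and $K=O(\log k)$, the second decays faster than any power of $k$.
\end{proof}

For $\tau=0$, the sets $\cA_b[k]$ and $\cB_a[k]$ are disjoint. Theorem~\ref{thm:reduction} then recovers the condition of $(f+1,f+1)$-robustness from \cite{dibaji17}.

The pivot condition lies between the two classical ones. It holds vacuously when there is no split, and it implies $s(\cG)\ge1$. It also holds when $s(\cG)=f$, since then every attacker of every split is a pivot. For $f=1$, it is therefore the same as $(2,2)$-robustness. For $2f<n<3f$, the split of $\cK_n$ in the proof of Lemma~\ref{lem:graph}(iv) has no pivot. So, against bounded inputs, a complete graph with $n>2f$ reaches consensus exactly when
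\[
n\ge2f+1\quad(\tau=0),\qquad n\ge3f\quad(\tau=1),\qquad n\ge3f+1\quad(\tau\ge2).
\]

\subsection{Convergence Rate}

The logarithmic order in Theorem~\ref{thm:exact} cannot be improved in general. In the following attack, a normal agent covers for the attacker whenever it skips a change of sides.

\begin{proposition}
Let $f=\tau=1$, and let $\cG$ be $\cK_4$ without the two edges between nodes $1$ and $3$. Under \eqref{eq:gain} and \eqref{eq:U}, the network reaches consensus. However, there is an execution in which agents $1$ and $3$ are normal and
\[
x_1[k]-x_3[k]\ge\frac{UT^2}{16\,\lceil(2/\beta)\log(k+2)\rceil}\qquad\text{for all }k\ge0.
\]
\end{proposition}

\begin{proof}
Every node has at least two neighbors. In a partition into two pairs, each of the nodes $2$ and $4$ has two neighbors outside its pair. So $\cG$ is $(2,2)$-robust, and it reaches consensus.

For $j\ge0$, let
\[
K_j=\Bigl\lceil\frac2\beta\log(j+2)\Bigr\rceil,\qquad
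d_j=\frac{UT^2}{8K_j},\qquad
b_j=d_j\prod_{l=0}^{j-1}\bigl(1-(1-\beta)^{K_l}\bigr).
\]
Since $(1-\beta)^{K_l}\le(l+2)^{-2}$, we have $d_j/2\le b_j\le d_j$. Put $t_0=0$ and $t_{j+1}=t_j+2K_j+1$.

Agent $4$ is malicious. Its position is $d_j$ at the times $t_j,t_j+2,\dots,t_j+2K_j-2$, for each $j$, and $0$ at all other times. As $t_j$ has the parity of $j$, the sums in Lemma~\ref{lem:realize} stay in $[0,UT^2/8]$. This motion is therefore admissible.

The normal links have no delay. Agent $3$ always sees the attacker at $0$. Agents $1$ and $2$ see the larger value in its window, which is $d_j$ for $t_j\le k\le t_{j+1}-2$. Start the normal agents at rest with $x_1=x_2=d_0$ and $x_3=0$. Their positions stay nonnegative, and $x_3[k]=0$ for all $k$ by (F1).

Let $c[k]=\max\{x_2[k],y_{14}[k]\}$. Every value kept by agent $1$ is at least $\min\{x_1[k],c[k]\}$. By Lemma~\ref{lem:convex} and the remark after it, the statement
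\begin{equation}\label{eq:claim}
c[k]\ge b_j\quad\text{for }0\le k\le t_{j+1}-2
\end{equation}
implies $x_1[k]\ge b_j$ for $0\le k<t_{j+1}$.

We prove \eqref{eq:claim} by induction on $j$. It holds for $j=0$. Assume it for $j$. For $t_j\le k\le t_{j+1}-2$, agent $2$ sees the value $0$ and two values that are at least $b_j$. It discards the former and keeps at least one of the latter. By Lemma~\ref{lem:convex}, the deficit $z[k]=\max\{b_j-x_2[k],0\}\le b_j$ satisfies
\[
z[k+1]\le(1-\beta)\max\{z[k],z[k-1]\}\qquad\text{for }t_j<k\le t_{j+1}-2.
\]
It follows that
\[
c[t_{j+1}-1]\ge x_2[t_j+2K_j]\ge\bigl(1-(1-\beta)^{K_j}\bigr)b_j\ge b_{j+1}.
\]
For $t_{j+1}\le k\le t_{j+2}-2$, we have $c[k]\ge d_{j+1}\ge b_{j+1}$. This proves \eqref{eq:claim} for $j+1$.

Finally, $k<t_{k+1}$, so $x_1[k]\ge b_k\ge d_k/2$.
\end{proof}

\section{Numerical Example}\label{sec:example}

The values in this section are computed from the theorems; no simulation is involved.

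\emph{One attacker.} Take $f=1$, $T=0.3$, $\alpha=3.67$ and $\tau=11$, as in the example of \cite{dibaji17}. Let $\cG$ be any graph that is $(2,2)$-robust but not $2$-strictly robust. Since $6$ divides $\tau+1$, Theorem~\ref{thm:general} gives exactly
\[
D(\cG,11)=12\,UT^2=1.08\,U.
\]
An optimal attacker reverses its full acceleration every eight steps. In units of $UT^2$, its positions are
\[
0,\ 3.5,\ 6,\ 7.5,\ 8,\ 7.5,\ 6,\ 3.5,
\]
followed by their negatives. The two groups of normal agents stay at $\pm6$, so the attacker overshoots them.

With the delays chosen as in Theorem~\ref{thm:reduction}, the bound $U=6.5$ is enough to sustain a gap of $7$, which is the length of the jump produced by \eqref{eq:jump}. For comparison, the magnitude of \eqref{eq:jump} exceeds $3\times10^4$ at $k=100$. If $U=0.1$, no attack and no choice of delays can sustain a gap above $0.108$.

\emph{Several attackers.} Table~\ref{tab} lists the coefficients for complete graphs. For $f=3$, an eighth agent reduces the coefficient by more than $60\%$, although ten agents are needed for exact consensus when $\tau\ge2$.

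\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
 & $n=2f+1$ & $2f+2$ & $2f+3$ & $2f+4$ & $2f+5$\\\hline
$f=1$ & $1/12$ & $0$ & $0$ & $0$ & $0$\\
$f=2$ & $1/8$ & $1/12$ & $0$ & $0$ & $0$\\
$f=3$ & $9/28$ & $2/17$ & $1/12$ & $0$ & $0$\\
$f=4$ & $3/8$ & $1/5$ & $15/136$ & $1/12$ & $0$
\end{tabular}
\caption{The limit of $D(\cK_n,\tau)/(U\theta^2)$ as $\tau\to\infty$, which is also its maximum over $\tau$.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}

When the attackers have bounded acceleration, a DP-MSR network designed for synchronous operation keeps a guarantee under delays. Its limiting disagreement is at most quadratic in the delay, with a coefficient that does not depend on the network size, the weights, or the damping gain within \eqref{eq:gain}. We found the sharp coefficient for complete graphs and for all graphs with $s(\cG)=f$, which settles the case of one attacker. We also characterized exact consensus for every delay bound.

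For the remaining graphs, the coefficient is bounded by \eqref{eq:general} but is not known in closed form. It is also open whether rules with memory can use the attackers' limited acceleration to go below $D(\cG,\tau)$.

\begin{thebibliography}{9}

\bibitem{astrom}
K.~J. \AA str\"om, P.~Hagander, and J.~Sternby.
Zeros of sampled systems.
\emph{Automatica}, 20(1):31--38, 1984.

\bibitem{dibaji15}
S.~M. Dibaji and H.~Ishii.
Consensus of second-order multi-agent systems in the presence of locally bounded faults.
\emph{Systems \& Control Letters}, 79:23--29, 2015.

\bibitem{dibaji17}
S.~M. Dibaji and H.~Ishii.
Resilient consensus of second-order agent networks: Asynchronous update rules with delays.
\emph{Automatica}, 81:123--132, 2017. arXiv:1701.03430.

\bibitem{dolev}
D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl.
Reaching approximate agreement in the presence of faults.
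\emph{Journal of the ACM}, 33(3):499--516, 1986.

\bibitem{khan}
M.~S. Khan, S.~S. Naqvi, and N.~H. Vaidya.
Exact Byzantine consensus on undirected graphs under local broadcast model.
In \emph{Proc.\ ACM PODC}, 2019. arXiv:1903.11677.

\bibitem{kieckhafer}
R.~M. Kieckhafer and M.~H. Azadmanesh.
Reaching approximate agreement with mixed-mode faults.
\emph{IEEE Trans.\ Parallel and Distributed Systems}, 5(1):53--63, 1994.

\bibitem{leblanc}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram.
Resilient asymptotic consensus in robust networks.
\emph{IEEE J.\ Selected Areas in Communications}, 31(4):766--781, 2013.

\bibitem{vaidya}
N.~H. Vaidya, L.~Tseng, and G.~Liang.
Iterative approximate Byzantine consensus in arbitrary directed graphs.
In \emph{Proc.\ ACM PODC}, 2012. arXiv:1201.4183.

\bibitem{yuan}
L.~Yuan and H.~Ishii.
Asynchronous approximate Byzantine consensus: A multi-hop relay method and tight graph conditions.
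arXiv:2403.07640, 2024.

\end{thebibliography}

\end{document}
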